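# How White Must the Inputs Be for Adam to Equalize the Hessian Diagonal of a Two-Layer Linear Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Malik and Li studied a two-layer linear network with $d$ whitened inputs, $d$ hidden units and one output, trained with small initialization, small steps and large batches. They proved that the max-to-median ratio $R_{\rm med}$ of each layer's Hessian diagonal is $1+o(1)$ for Adam and $\Omega(\log d)$ for SGD with momentum. We show that, in the same training regime, a vanishing error in the whitening can reverse this comparison. In our example one input has regression coefficient zero and correlation $\gamma/\sqrt{d-1}$ with the label. For $\log d\le\gamma\le\sqrt d/\log^2d$, Adam reaches inverse-polynomial loss with first-layer ratio $(4+o(1))\gamma^2$, which can be $\tilde\Omega(d)$. SGD with momentum has ratio $\Theta(\log d)$ when it reaches that loss. For momentum parameters $\beta_1\le\beta_2$, the example has a phase transition at $\gamma=1/3$. For these parameters and input-label covariances of order one, we also prove that uniformity survives every covariance error of spectral norm $o(1/(\sqrt d\log d))$. In that class, the tolerable whitening error is therefore $d^{-1/2}$, up to one logarithmic factor.

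## 1 Introduction

An optimizer chooses which part of a loss landscape is visited, and so it influences the curvature that it meets. Jiang, Malik and Li [JML22] measure this influence through the diagonal of the Hessian $H^{(t)}$ at the $t$-th iterate of an algorithm OPT. For layer $k$, their statistic is

$$R^{\rm OPT}_{{\rm med},k}(t)=\frac{\max_i|H^{(t)}_{ii}|}{\operatorname{median}_i|H^{(t)}_{ii}|},$$

where $i$ ranges over the parameters of that layer. In language models they find it smaller for Adam [KB15] than for SGD with momentum (SGD+M). They prove a corresponding theorem for a two-layer linear network of width $d$ with scalar output. While the loss falls from $\Theta(d)$ to an inverse polynomial, both layers have ratio $1+o(1)$ under Adam and $\Omega(\log d)$ under SGD+M.

Their experiments contain an exception that the theorem does not: Adam's advantage is absent in the layers closest to the input. The theorem, for its part, assumes that the input covariance $\Lambda$ is exactly the identity. This leads to our question.

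> *How far can the inputs be from white before Adam loses its uniform Hessian diagonal, and how large can the failure be?*

We keep the network, the small initialization and the small-step, large-batch regime of [JML22]. Our contributions are as follows.

- We give an example with one irrelevant feature and $\|\Lambda-I\|_2=\gamma/\sqrt{d-1}$. All features have unit variance. When the loss becomes inverse-polynomial, Adam's first-layer ratio is
$$(1+o(1))\max\Big\{1,\ \gamma+\sqrt{\gamma^2+\gamma}\Big\}^2,$$
and its second-layer ratio is $1+o(1)$ (Theorem 1). For $\beta_1\le\beta_2$, this covers every constant $\gamma\ne1/3$ and growing $\gamma\le\sqrt d/\log^2d$. Within this range, $\gamma\ge\log d$ needs only $\beta_1^2\le\beta_2$, which includes the choice $\beta_2=\beta_1^2$ of [JML22].

- We deduce that Adam's logarithmic advantage can become an almost linear disadvantage. There are problems with $\|\Lambda-I\|_2\to0$ on which, at the same loss threshold, the first-layer ratio is $\Theta(d/\log^4d)$ for Adam and $\Theta(\log d)$ for SGD+M (Corollary 1). No gradient noise is needed.

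- We prove a nearly matching positive result. Suppose that $\beta_1\le\beta_2$, that the input-label covariances are $\Theta(1)$, and that $\|\Lambda-I\|_2=o(1/(\sqrt d\log d))$. Then both of Adam's ratios stay at $1+o(1)$ until the loss is inverse-polynomial (Theorem 2).

## 2 Related work

**Uniformity of the Hessian diagonal.** The closest result is Theorem 1 of [JML22], which treats $\Lambda=I$. Its proof compares Adam with sign descent and shows that all hidden units grow at the same speed. We use that comparison, including the truncation of Adam's averages to logarithmically many steps. Their analysis ends no later than the first time an output-weight gradient becomes small, when the loss is already small for white inputs. In our example those gradients nearly vanish while the loss is still of order one, and the effect develops afterwards. We know of no earlier result on the amount of whitening that their theorem requires.

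**Adam and sign descent.** The connection goes back at least to Balles and Hennig [BH18], and Ma, Wu and E [MWE21] study the small-step limit. Xie and Li [XL24] show that Adam's average step is essentially at most its learning rate when $\beta_1\le\beta_2$. We reprove the form of their bound that we need. Motion along a surface where a gradient changes sign is a sliding mode in the sense of Filippov [Fil88].

**Dependence on the basis.** Rotation invariance has long been used to constrain learning algorithms [Ng04]. Singh [Sin26] classifies optimizers by their equivariance under rotations of a hidden layer, and our short analysis of SGD+M applies this standard symmetry. Vasudeva et al. [VLSS25] and DePavia et al. [DCW25] study how coordinate-wise updates change the predictors learned by ReLU networks. He et al. [HNP+24] give empirical evidence that diagonal preconditioning encourages outlier features.

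**Drift near minimizers.** Li, Wen and Lyu [LWL25] prove that Adam with label noise reduces $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$ over order $\eta^{-2}$ steps, where $\eta$ is the learning rate; see also [ZWLL26]. Our effect occurs during the initial descent, within $O(1/(\eta\sqrt d))$ steps, and is present with full batches.

## 3 Overview of results and setup

### 3.1 Setup of the theoretical analysis

**Notation.** Asymptotics refer to $d\to\infty$, and a tilde hides logarithmic factors. "W.h.p." means with probability at least $1-d^{-\Omega(1)}$. We identify row and column vectors.

For data $X\in\mathbb R^{d\times m}$ and $Y\in\mathbb R^{1\times m}$, put $\Lambda=XX^T/m$ and $A=YX^T/m$. The weights are $W_1\in\mathbb R^{d\times d}$ and $W_2=(w_{21},\dots,w_{2d})$, and the loss is $L=\frac1{2m}\|W_2W_1X-Y\|_2^2$. Write

$$f=W_2W_1,\qquad r=A-\Lambda f,\qquad \bar L=L-\min L=\tfrac12\langle r,\Lambda^{-1}r\rangle .$$

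All our problems satisfy $\|\Lambda-I\|_2\le1/2$ and $\|A\|_\infty\le d$. In particular, $\frac13\|r\|_2^2\le\bar L\le\|r\|_2^2$. The Hessian diagonal is

$$\frac{\partial^2L}{\partial W_1[i,j]^2}=\Lambda_{jj}w_{2i}^2,\qquad \frac{\partial^2L}{\partial w_{2i}^2}=\langle W_1[i,:],\Lambda W_1[i,:]\rangle. \tag{1}$$

The batch gradient $\tilde g^{(t)}$ is computed from batch versions $\tilde A,\tilde\Lambda$ of $A,\Lambda$. SGD+M takes the step $-\eta\sum_{k=0}^t\beta^k\tilde g^{(t-k)}$, with $\beta\in[0,1)$. Adam takes the entrywise step

$$-\eta\,\frac{\sqrt{1-\beta_2^{t+1}}}{1-\beta_1^{t+1}}\cdot\frac{(1-\beta_1)\sum_{k=0}^t\beta_1^k\,\tilde g^{(t-k)}}{\sqrt{(1-\beta_2)\sum_{k=0}^t\beta_2^k\,(\tilde g^{(t-k)})^2}+\xi}.$$

**Assumption 1 (Gaussian initialization).** The initial weights are independent, with $w_{2i}^{(0)}\sim\mathcal N(0,d^{-2\alpha})$ and $W_1^{(0)}[i,j]\sim\mathcal N(0,d^{-4\alpha})$. The constant $\alpha$ is sufficiently large.

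**Assumption 2 (Small steps and large batches).** Adam's parameters $\beta_1,\beta_2\in(0,1)$ are constants with $\beta_1^2\le\beta_2$. Also $0<\eta\le d^{1-3\alpha}$ and $d^{-O(1)}\le\xi\le d^{1-3\alpha}$. Batches are independent of the initialization. At each step, every entry of $\tilde A-A$ and $\tilde\Lambda-\Lambda$ has second moment at most $\eta d^{-6\alpha}$.

Assumption 1 is that of [JML22]. Assumption 2 allows full batches. It contains the Adam hyperparameters of their theorem whenever $\xi$ is at least inverse-polynomial.

### 3.2 Overview of the example

**Definition 1 (One irrelevant feature).** Let $n=d-1$, $J=\{2,\dots,d\}$ and $0<\gamma\le\sqrt d/\log^2d$. The problem $\mathcal P_\gamma$ is any data set with

$$\Lambda=\begin{pmatrix}1&\frac\gamma n\mathbf 1^T\\ \frac\gamma n\mathbf 1&I_n\end{pmatrix},\qquad Y=aX,\qquad a=(0,1,\dots,1).$$

The label is the sum of $n$ white features, and $A=(\gamma,1,\dots,1)$. The first feature is not needed for prediction. Its correlation with the label is $\gamma/\sqrt n$, which also equals $\|\Lambda-I\|_2$. Since $\Lambda$ has unit diagonal, (1) shows that any non-uniformity in the first layer comes from the learned weights.

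## 4 Theoretical analysis

We measure time by $\tau=\eta\sqrt d\,t$ and set $T_1=\lceil1/(\eta d^{3/2})\rceil$. Our main theorem gives Adam's ratios along the whole descent on $\mathcal P_\gamma$.

**Theorem 1.** *Under Assumptions 1 and 2, run Adam on $\mathcal P_\gamma$. Suppose that one of the following holds.*

*(a) $\gamma<1/3$ is a constant and $\beta_1\le\beta_2$.*

*(b) $\gamma\ge1/3+\epsilon$ for a constant $\epsilon>0$, and either $\beta_1\le\beta_2$ or $\gamma\ge\log d$.*

*Then w.h.p. there is $T_2$ such that $\bar L(W^{(T_1)})=\Theta(d)$, $\bar L(W^{(T_2)})=\Theta(d^{-\alpha/2})$, and, uniformly for $t\in[T_1,T_2]$,*

$$R^{\rm Adam}_{{\rm med},1}(t)=(1+o(1))\max\Big\{1,\frac{\tau}{2-\tau}\Big\}^2,\qquad R^{\rm Adam}_{{\rm med},2}(t)=1+o(1).$$

*At the end of this period,*

$$R^{\rm Adam}_{{\rm med},1}(T_2)=(1+o(1))\max\Big\{1,\ \gamma+\sqrt{\gamma^2+\gamma}\Big\}^2 .$$

The corollary below compares the two algorithms at the same loss threshold.

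**Corollary 1.** *Under Assumptions 1 and 2, let $\log d\le\gamma\le\sqrt d/\log^2d$ and fix $1\le p<\alpha/2$. Stop each algorithm on $\mathcal P_\gamma$ at its first iterate with $\bar L\le d^{-p}$. Then w.h.p.:*

1. *Adam stops, and $R^{\rm Adam}_{{\rm med},1}=(4+o(1))\gamma^2$.*
2. *SGD+M, with any fixed learning rate and momentum, has $R^{\rm SGDM}_{{\rm med},1}=\Theta(\log d)$ if it stops. It does stop with full batches and a sufficiently small learning rate.*

Taking $\gamma=\sqrt d/\log^2d$ gives Adam a ratio of $(4+o(1))d/\log^4d$, although the condition number of $\Lambda$ tends to one. In this regime the regression vector $a$ is bounded, but the single entry $A_1=\gamma$ grows. For constant $\gamma$, the data satisfy every assumption of [JML22] except exact whitening.

Next we show that substantially smaller perturbations cannot destroy uniformity.

**Theorem 2.** *Under Assumptions 1 and 2, let $\beta_1\le\beta_2$ and let every $A_j$ lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$. There is a constant $\epsilon_0>0$ with the following property. If*

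$$\max_j\sum_k|(\Lambda-I)_{jk}|\le\rho,\qquad \frac1d\le\rho\le\frac{\epsilon_0}{\log d},$$

*then w.h.p. there is $T_2$ such that $\bar L(W^{(T_1)})=\Theta(d)$, $\bar L(W^{(T_2)})=\Theta(d^{-\alpha/2})$, and*

$$R^{\rm Adam}_{{\rm med},k}(t)=1+O(\rho\log d)\qquad\text{for all }t\in[T_1,T_2],\ k=1,2.$$

Each row of $\Lambda-I$ has $\ell_1$ norm at most $\sqrt d\,\|\Lambda-I\|_2$. So for $\beta_1\le\beta_2$ and $A_j=\Theta(1)$, a spectral error of $o(1/(\sqrt d\log d))$ preserves the ratio $1+o(1)$. An error of $1/\sqrt{d-1}$ need not: the problem $\mathcal P_1$ has $A=\mathbf 1$ and final ratio $3+2\sqrt2+o(1)$.

Appendix A sketches the proof of Theorem 1. Complete proofs are in Appendices B–E.

## 5 The low rank structure and the units that grow

Section 6 of [JML22] relates Adam's uniformity to weight matrices of low rank with flat leading left singular vectors. That structure survives in case (b) of Theorem 1. By Lemma 4 below, the rows of $W_1$ agree up to sign and a negligible error, so its leading left singular vector is asymptotically flat. The non-uniformity lies entirely in $W_2$, which ceases to be aligned with that vector.

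Lemma 4 also identifies the units that grow. Rank the hidden units in increasing order of $\operatorname{sign}(w_{2i}^{(0)})W_1^{(0)}[i,1]$. After $\tau=1$, the output weight of a unit at quantile $\pi$ shrinks in magnitude until $(1-\tau^{-2})/2$ reaches $\pi$, and then grows again. The final profile is thus decided by the order of initial weights of size $d^{-2\alpha}$. Increasing $\alpha$ makes these weights smaller but leaves the limiting profile unchanged.

## 6 Conclusion and future work

In the small-step, large-batch model of [JML22], one weakly correlated irrelevant feature can make Adam's first-layer Hessian diagonal much less uniform than that of SGD+M, while its second layer stays uniform. This resembles the early-layer exception in their experiments. We have not shown that the same mechanism operates in transformers.

Several questions remain. A factor $\log d$ separates our two bounds on the whitening error. Theorem 2 requires $\beta_1\le\beta_2$, which includes the usual defaults but excludes $\beta_2=\beta_1^2$. Finally, our theorems end at an inverse-polynomial loss, as does that of [JML22], and say nothing about later drift among minimizers.

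## A Proof sketch of Theorem 1

After rescaling, Adam moves each weight at unit speed against the sign of its gradient, unless that gradient is extremely small. At first all weights have magnitude $\tau$, and every coordinate of $f$ equals $\tau^2$.

At time $\tau_0=\sqrt{\gamma/(1+\gamma)}$ the residual $r_1$ changes sign, and the weights on the irrelevant feature begin to shrink. At unit speed they need until time $2\tau_0$ to vanish. The relevant features are fitted at time $1$. The transition occurs when $2\tau_0=1$, that is, at $\gamma=1/3$.

Suppose $\gamma>1/3$. During $[1,2\tau_0]$ the relevant residuals are tiny but positive, so their input weights keep growing at full speed. To preserve the fit, the mean magnitude of the output weights must decay like $1/\tau$.

The output weights cannot all move at this intermediate speed. Their gradients differ because of the initialization, and the differences exceed the range in which Adam departs from sign descent. So a fraction $(1-\tau^{-2})/2\le3/8$ of them grow at unit speed, and the others shrink at unit speed. The maximum is then $\tau$ and the median is $2-\tau$. Evaluating at $2\tau_0$ gives the formula.

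## B Analysis of SGD+M

We prove part 2 of Corollary 1. Let $T$ be the stopping time and fix an orthogonal matrix $Q$. With the same batches, the run started from $(W_2^{(0)}Q^T,QW_1^{(0)})$ has iterates $(W_2^{(t)}Q^T,QW_1^{(t)})$ and the same $T$. The law of the initialization is invariant under this map. Hence, conditionally on $T<\infty$, the law of $W_2^{(T)}$ is rotation invariant. This vector is nonzero, because $\bar L=n/2$ when $W_2=0$.

By (1), the ratio is therefore distributed as $\max_iZ_i^2/\operatorname{median}_iZ_i^2$ for independent standard Gaussians $Z_i$. W.h.p. the numerator is $\Theta(\log d)$ and the denominator is $\Theta(1)$.

For the last assertion, gradient flow conserves $\mu=\|W_2\|_2^2-\|W_1\|_F^2$, which is positive w.h.p. Along the flow, the derivative of $\bar L$ is at most $-\|W_2\|_2^2\|r\|_2^2\le-\mu\bar L$. So the flow reaches loss $d^{-p}/2$ in finite time. As its learning rate tends to zero, full-batch SGD+M converges to this flow on bounded time intervals, with time step $\eta/(1-\beta)$. Hence it stops w.h.p. for small $\eta$. ∎

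## C Adam as an approximate sign flow

Put $\delta=d^{-\alpha}$ and $h=\eta\sqrt d$. We write $O^*(x)$ for a scalar or vector of size at most $d^Cx$, where $C$ is an absolute constant independent of $\alpha$. For fixed $s>s'$ and large $\alpha$, a term $O^*(\delta^s)$ is smaller than $\delta^{s'}$ by any prescribed power of $d$. We make only finitely many such comparisons.

Let $s_i=\operatorname{sign}(w_{2i}^{(0)})$ and define

$$w_i=\sqrt d\,s_iw_{2i},\qquad u_i=\sqrt d\,s_iW_1[i,:],\qquad z_i=u_i(0),\qquad S=\frac1d\sum_iw_i .$$

Then $f=\frac1d\sum_iw_iu_i$. We call the rescaled negative gradient of a weight its *drive*. The drive of $u_{ij}$ is $w_ir_j$, and the drive of $w_i$ is $c_i=\langle r,u_i\rangle$.

Gaussian tail and density bounds give, w.h.p.,

$$\delta/d^2\le w_i(0)\le d\delta,\qquad |z_{ij}|\le d\delta^2\qquad\text{for all }i,j. \tag{2}$$

By Chebyshev's inequality and a union bound, with probability $1-O(d^{-2})$ all entries of $\tilde A-A$ and $\tilde\Lambda-\Lambda$ have size at most $d^2\delta^3$ during the first $1/\eta$ steps. We work on these events and on an arbitrary constant time horizon. Statements about derivatives hold almost everywhere.

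**Definition 2.** A Lipschitz path starting at the initialization is a *$(K,\nu)$-sign flow* if every weight $x$, with drive $g$, satisfies

$$|\dot x|\le K,\qquad |g|\,|\dot x-\operatorname{sign}g|\le\nu .$$

We always take $K\ge1$. The *fine path* interpolates Adam's iterates linearly, placing iterate $t$ at time $th$. The *coarse path* interpolates only every $M$-th iterate, where $M=\lceil\delta^2/h\rceil$.

**Lemma 1.** *The fine path is a $(K,O^*(\delta^3))$-sign flow with $K=O(\sqrt{\log d})$. If $\beta_1\le\beta_2$, then $K=O(1)$ and the following also hold.*

1. *On the fine path, every weight satisfies $|x(\tau')-x(\tau)|\le|\tau'-\tau|+O^*(\delta^3)$.*
2. *The coarse path is a $(1+O^*(\delta),O^*(\delta^2))$-sign flow, and lies within $O^*(\delta^2)$ of the fine path.*
3. *Let $1/d\le b\le1/4$. If the fine path has $|w_i(s)-s|\le bs$ for all $i$ and all $s\in[\delta^{1/2},\tau]$, then $|u_{ij}(\tau)-u_{lj}(\tau)|=O(b)$ for all $i,l,j$.*

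The next lemma describes the period in which all residuals are positive.

**Lemma 2.** *Consider a $(K,\nu)$-sign flow with $K\le\log d$ and $\nu=O^*(\delta^2)$. Suppose every entry of $A-\tau^2\Lambda\mathbf 1$ is at least $2d^{-2}$ for all $\tau\in[0,\tau_g]$. Then on this interval*

$$w_i=\tau+O^*(\delta),\qquad u_{ij}=z_{ij}+\tau+O^*(\nu).$$

### C.1 Proof of Lemma 1

Fix a weight and let $G_t$ be its batch drive, with $G_t=0$ for $t<0$. Its velocity during step $t$ is

$$D_t=\frac{\hat m}{\sqrt{\hat v}+\xi_t},\qquad \hat m=\sum_{k=0}^tP_kG_{t-k},\qquad\hat v=\sum_{k=0}^tQ_kG_{t-k}^2,\qquad \xi_t=\frac{\sqrt d\,\xi}{\sqrt{1-\beta_2^{t+1}}}.$$

Here $(P_k)$ and $(Q_k)$ are probability vectors with $P_k\le\beta_1^k$ and $(1-\beta_2)\beta_2^k\le Q_k\le\beta_2^k$.

**The speed bound.** While all weights have size at most $d$, we have $G_t=O^*(1)$. Choose $k_0=O(\log d)$ so that the terms with $k>k_0$ contribute at most $\xi/d$ to each of $\sum_kP_k|G_{t-k}|$ and $\sqrt{\hat v}$. Cauchy–Schwarz gives

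$$\sum_kP_k|G_{t-k}|\le K\big(\sqrt{\hat v}+\xi_t\big),\qquad K^2=\frac1{1-\beta_2}\sum_{k=0}^{k_0}\Big(\frac{\beta_1^2}{\beta_2}\Big)^k. \tag{3}$$

Thus $|D_t|\le K=O(\sqrt{\log d})$, and $K=O(1)$ if $\beta_1\le\beta_2$. By induction the weights remain $O(K)\le d$ over the whole horizon.

**The sign condition.** Suppose a number $g$ satisfies $|G_{t-k}-g|\le(k+1)\ell$ for $0\le k\le t$. Then $\hat m=g+O(\ell)$, and Minkowski's inequality gives $\sqrt{\hat v}=|g|+O(\ell)$. Substituting into $D_t(\sqrt{\hat v}+\xi_t)=\hat m$ yields

$$|g|\,|D_t-\operatorname{sign}g|=O\big(K(\ell+\xi_t)\big). \tag{4}$$

The drives are $O^*(1)$-Lipschitz in the weights, while $h$, $\xi_t$ and the batch errors are $O^*(\delta^3)$. So (4) applies to the exact drive at any time within step $t$, with $\ell=O^*(\delta^3)$.

**Part 1.** This is the argument of [XL24]. Let $m_t,v_t$ be the averages of $G_t,G_t^2$ without bias correction. Put $V_t=v_t+d\xi^2$, with $v_t=0$ for $t<0$. Jensen's inequality and $(1-\beta_2)G_t^2\le V_t-\beta_2V_{t-1}$ give

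$$m_t^2\le V_t+B\sum_{k\ge1}\beta_1^{k-1}(V_t-V_{t-k}),\qquad B=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\ge0 .$$

Using $\sqrt y\le(1+y)/2$ and $1-y\le\log(1/y)$, we obtain

$$\frac{|m_t|}{\sqrt{v_t}+\sqrt d\,\xi}\le\frac{|m_t|}{\sqrt{V_t}}\le1+\frac B2\sum_{k\ge1}\beta_1^{k-1}\log\frac{V_t}{V_{t-k}} .$$

Since $|\log V_t|=O(\log d)$, the $k$-th logarithm telescopes to $O(k\log d)$ over any set $\mathcal I$ of consecutive steps. The bias correction factor is at most $1+O(\beta_1^t)$ and adds $O(1)$ in total. Hence $\sum_{t\in\mathcal I}|D_t|\le|\mathcal I|+O(\log d)$, which proves part 1.

**Part 2.** The velocity of the coarse path is an average of $M$ consecutive $D_t$. Its size is therefore at most $1+O(\log d)/M=1+O^*(\delta)$. A block lasts at most $2\delta^2$, so the two paths differ by $O^*(\delta^2)$. For the drive $g$ on the coarse path, (4) holds at every step of the block with $\ell=O^*(\delta^2)$. Averaging proves part 2.

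**Part 3.** The batch drives of $u_{ij}$ and $u_{lj}$ are $w_i\tilde r_j$ and $w_l\tilde r_j$, with the same $\tilde r=\tilde A-\tilde\Lambda f$. After time $2\delta^{1/2}$, their last $k_0+1$ values agree up to factors $1+O(b)$. The denominators of the two velocities then agree up to a factor $1+O(b)$. By (3), the numerators differ by $O(b)$ times a denominator. So the velocities differ by $O(b)$. The initialization and the earlier times contribute $O(\delta^{1/2})$. ∎

### C.2 Proof of Lemma 2

Work until the first time that some $r_j\le d^{-2}$ or some $w_i\le w_i(0)/2$. By (2), the drive of $u_{ij}$ is at least $\delta/(2d^4)$, so $\dot u_{ij}\ge1/2$. For $\tau\ge\delta^{3/2}$ this gives $u_{ij}\ge\tau/4$, then $c_i\ge\tau/(4d)$, and then $|\dot w_i-1|\le4d\nu/\tau$. Using the speed bound before time $\delta^{3/2}$, we get

$$w_i=w_i(0)+\tau+O^*(\delta^{3/2})\ge\tau+\tfrac34w_i(0).$$

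Consequently $|\dot u_{ij}-1|\le d^2\nu/w_i$ has integral $O^*(\nu)$. It follows that $r=A-\tau^2\Lambda\mathbf 1+O^*(\delta)$. So neither stopping condition occurs by time $\tau_g$. ∎

## D Analysis of Adam with one irrelevant feature

We use the fine path. The residuals of $\mathcal P_\gamma$ are

$$r_1=\gamma-f_1-\frac\gamma n\sum_{j\in J}f_j,\qquad r_j=1-f_j-\frac\gamma nf_1\quad(j\in J). \tag{5}$$

Define

$$\tau_0=\sqrt{\frac\gamma{1+\gamma}},\qquad\tau_a=1-\frac{(1+\gamma)\log^2d}{n},\qquad\tau_*=2\tau_0-\delta^{1/4},\qquad\omega=\sqrt{\frac{\log d}{d}}.$$

The bound $\gamma\le\sqrt d/\log^2d$ implies

$$2(1-\tau_0)\ge\frac1{1+\gamma},\qquad 1-\tau_a=o(1-\tau_0),\qquad K^2\omega=o(1-\tau_0). \tag{6}$$

The *first phase* is $[0,\tau_a]$. The following lemma shows that the units move together during it.

**Lemma 3.** *On $[0,\tau_a]$ we have $w_i=\tau+O^*(\delta)$, and $u_{ij}=z_{ij}+\tau+O^*(\delta^3)$ for $j\in J$. Also $r_j(\tau_a)=\Theta(1-\tau_a)$ for $j\in J$.*

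*In case (a), $|r_1(\tau_a)|\le d^{-2}$. In case (b), $r_1(\tau_a)\le-d^{-2}$, and there is $\tau_c=\tau_0+O^*(\delta)$ such that, for all $i$ and $\tau\le\tau_a$,*

$$u_{i1}=z_{i1}+\min\{\tau,2\tau_c-\tau\}+O^*(\delta^{5/2}). \tag{7}$$

In case (b) we have $\tau_*\ge1+\Omega(1)$, and the *second phase* is $[\tau_a,\tau_*]$. With $\Phi$ the standard normal distribution function, put

$$U(\tau)=(2\tau_0-\tau,\tau,\dots,\tau),\qquad \pi(\tau)=\frac{1-\tau^{-2}}2,\qquad Z_i=\frac{z_{i1}}{\sqrt d\,\delta^2},\qquad\pi_i=\Phi(Z_i).$$

The $\pi_i$ are independent and uniform on $[0,1]$. Their empirical distribution function differs from the identity by more than $s$ with probability at most $2e^{-2ds^2}$ [Mas90]. Together with Gaussian tails, this shows that w.h.p.

$$\sup_{y\in[0,1]}\Big|\frac{\#\{i:\pi_i\le y\}}d-y\Big|\le\omega,\qquad\max_i\Big|\frac1n\sum_{j\in J}z_{ij}\Big|=O(\omega\sqrt d\,\delta^2). \tag{8}$$

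We assume (8) from now on. The next lemma describes how the units separate.

**Lemma 4.** *In case (b), $u_i=U+O^*(\delta)$ throughout the second phase. There is $\tau_1\in(\tau_a,1]$, with $\tau_1=1-O(\gamma/n)$, such that $w_i=\tau+O^*(\delta^{3/4})$ on $[\tau_a,\tau_1]$. On $[\tau_1,\tau_*]$ we have $\bar L=\Theta((2\tau_0-\tau)^2)$ and*

$$w_i(\tau)=\tau_1+\int_{\tau_1}^{\tau}\operatorname{sign}\big(\pi(s)-\pi_i\big)\,ds+O(K^2\omega). \tag{9}$$

### D.1 Proof of Theorem 1 and the Adam part of Corollary 1

At step $T_1$ we have $\tau=(1+o(1))/d$, so $\bar L=(1+o(1))n/2$.

**Case (a).** Lemma 3 gives $\bar L(\tau_a)=\tilde\Theta(1/d)$. Every weight of a sign flow satisfies $g\dot x\ge|g|-\nu$. Therefore

$$\frac{d\bar L}{d\tau}=-\frac1d\sum_i\Big(c_i\dot w_i+\sum_jw_ir_j\dot u_{ij}\Big)\le-S\|r\|_1+O^*(\delta^3).$$

While $S\ge1/2$ and $\bar L\ge\delta^{1/2}$, the derivative of $\sqrt{\bar L}$ is at most $-1/5$. So the loss reaches $\delta^{1/2}$ after a further time $\tilde O(d^{-1/2})$, during which every weight moves by $o(1)$. Let $T_2$ be the last step before that time. On $[T_1,T_2]$ we have $\tau\le1+o(1)$ and $w_i=(1+o(1))\tau$, so the first-layer ratio is $1+o(1)$. This is the claimed value, since $\gamma+\sqrt{\gamma^2+\gamma}<1$.

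**Case (b).** Let $T_2=\lfloor\tau_*/h\rfloor$. By Lemma 4, the loss there is $\Theta(\delta^{1/2})$. From step $T_1$ to time $\tau_1$, all $w_i$ equal $(1+o(1))\tau$.

Now let $\tau\ge\tau_1$. We have $\pi(\tau)\le3/8$. By (8), a fraction $5/8-o(1)$ of the units have $\pi_i>3/8$, and (9) gives $w_i=2-\tau+O(K^2\omega)$ for each of them. The smallest $\pi_i$ is $O(\omega)$, and that unit has $w_i=\tau+O(K^2\omega)$. All other units lie between these values, up to the same error. By (6), the errors are $o(2-\tau)$. Hence (1) gives the ratio $(1+o(1))\tau^2/(2-\tau)^2$. At $T_2$ its square root is asymptotic to

$$\frac{\tau_0}{1-\tau_0}=\frac{\sqrt\gamma}{\sqrt{1+\gamma}-\sqrt\gamma}=\gamma+\sqrt{\gamma^2+\gamma}.$$

**The second layer.** In both cases, on $[T_1,T_2]$ we have $u_{ij}=(1+o(1))\tau$ for $j\in J$ and $u_{i1}=O(K\tau)$. Since $\|\Lambda-I\|_2=o(1)$, every $\langle u_i,\Lambda u_i\rangle$ equals $(1+o(1))n\tau^2$. This proves Theorem 1.

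**The corollary.** Here $\tau_0\to1$. For $\tau\le\tau_1$, Lemmas 3 and 4 give $f_2=\tau^2+o(1)$ and $f_1=\tau\min\{\tau,2\tau_0-\tau\}+o(1)$. Thus $\bar L\ge\frac14\|f-a\|_2^2=\Omega(1)$ until $\tau_1$. Since $p<\alpha/2$, Adam stops in $[\tau_1,\tau_*]$, at a time with $2\tau_0-\tau=O(d^{-p/2})=o(1-\tau_0)$. Its ratio there is $(1+o(1))\tau_0^2/(1-\tau_0)^2=(4+o(1))\gamma^2$. ∎

### D.2 Proof of Lemma 3

By (5) and (6), Lemma 2 applies with $\tau_g=\tau_0-1/d$.

**The output weights and the relevant features.** After $\tau_g$, as long as all $c_i$ and all $r_j$ with $j\in J$ exceed $d^{-2}$, we have $\dot w_i=1+O^*(\delta^3)$ and $\dot u_{ij}=1+O^*(\delta^3)$ for $j\in J$. Using only $|u_{i1}|\le2K$, we get for $\tau\le\tau_a$

$$r_j=1-\tau^2+O(K\gamma/n)\ge\frac{(1+\gamma)\log^2d}{2n},\qquad c_i\ge\Omega\big((1+\gamma)\log^2d\big)-O\big(K(K+\gamma)\big)\ge1 .$$

So these conditions persist until $\tau_a$. This proves the claims about $w_i$, $u_{ij}$ and $r_j$.

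**The sign change of $r_1$.** While $r_1\ge\delta$, we have $\dot u_{i1}=1+O^*(\delta^2)$ and $r_1=(1+\gamma)(\tau_0^2-\tau^2)+O^*(\delta)$. Thus $r_1$ first equals $\delta$ at time $\tau_0+O^*(\delta)$.

On $\mathcal I=[\tau_0-1/d,\tau_0+1/d]$ all weights are $\tau_0+O(K/d)$. Let $V=1$ if $\beta_1\le\beta_2$, and $V=K$ otherwise. Our hypotheses ensure $V\le1+\gamma$. For $\tau<\tau'$ in $\mathcal I$, Lemma 1 gives $u_{i1}(\tau')-u_{i1}(\tau)\ge-V(\tau'-\tau)-O^*(\delta^3)$. All other weights grow at speed $1+O^*(\delta^3)$. Substituting in (5),

$$r_1(\tau)-r_1(\tau')\ge\big(\tau_0(1+2\gamma-V)-o(1)\big)(\tau'-\tau)-O^*(\delta^3)\ge\Omega(\tau'-\tau)-O^*(\delta^3).$$

So $r_1$ has a zero $\tau_c=\tau_0+O^*(\delta)$. When $\tau\in\mathcal I$ and $|\tau-\tau_c|\ge\delta^{5/2}$, it has the sign of $\tau_c-\tau$ and size $\Omega(|\tau-\tau_c|)$. At these times

$$|\dot u_{i1}-\operatorname{sign}(\tau_c-\tau)|\le O^*(\delta^3)/|\tau-\tau_c|,$$

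which has integral $O^*(\delta^3)$. The remaining times contribute $O(K\delta^{5/2})$. This proves (7) up to the end of $\mathcal I$, where $r_1\le-\Omega(1/d)$.

**After the sign change.** Formula (7) persists while $r_1\le-d^{-2}$, and then

$$r_1=-(\tau-\tau_0)\big[(1+\gamma)\tau_0-(1-\gamma)\tau\big]+O^*(\delta). \tag{10}$$

The bracket is affine in $\tau$, with values $2\gamma\tau_0$ at $\tau_0$ and $(3\gamma-1)\tau_0$ at $2\tau_0$. In case (b) both values are $\Omega(1)$, so $r_1<-d^{-2}$ until $\tau_a$.

In case (a) the bracket vanishes at a time $\tau_2$ with

$$\frac\gamma{1-\gamma}<\tau_2^2=\frac{\gamma(1+\gamma)}{(1-\gamma)^2}<1,$$

and $r_1$ returns to $-d^{-2}$ at time $\tau_2+o(1)$. Suppose $d^{-2}\le|r_1|\le1/d$ at a later time $\tau\le\tau_a$. Then $\dot u_{i1}=\operatorname{sign}r_1+o(1)$, and (5) gives $\frac1d\sum_iu_{i1}=\gamma(1/\tau-\tau)+o(1)$. Differentiating (5),

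$$\frac{d|r_1|}{d\tau}\le-\tau+\gamma(1/\tau-\tau)+2\gamma\tau+o(1)=\frac\gamma\tau-(1-\gamma)\tau+o(1)<0 .$$

Hence $|r_1|\le d^{-2}$ from the return until $\tau_a$. ∎

### D.3 Proof of Lemma 4

**The best scale for $U$.** Let $q=2\tau_0/\tau-1\in[\delta^{1/4}/2,1]$ and $N=n+2\gamma q+q^2$. Then $\langle U,\Lambda U\rangle=\tau^2N$. The multiple of $U$ with least loss is $S^*U$, where

$$S^*=\frac\phi\tau,\qquad\phi=\frac{n+\gamma q}N,\qquad0\le1-\phi\le\frac{1+\gamma}n,\qquad\frac{d\phi}{dq}=-\frac{\gamma n+2nq+\gamma q^2}{N^2}.$$

Since $q$ decreases at a bounded rate, $0\le\dot\phi=O(\gamma/n)$. Hence $-S^*/\tau\le\dot S^*<0$. Also $S^*(\tau_a)>\tau_a$ and $S^*(1)\le1$. Let $\tau_1$ be the unique solution of $S^*(\tau_1)=\tau_1$. Then $\tau_1=1-O(\gamma/n)$, and $|\dot S^*|\le1$ after $\tau_1$. Direct substitution gives

$$A-S^*\Lambda U=\kappa\Big(-1,\frac qn,\dots,\frac qn\Big),\qquad\kappa=\frac{q(n-\gamma^2)}N=(1-o(1))\,q. \tag{11}$$

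**The stopping conditions.** By Lemma 3, the inequalities

$$w_i>1/d\ \ (\text{all }i),\qquad r_1<-\delta^{1/2}/d^2,\qquad r_j>\delta^{1/2}/d^2\ \ (j\in J) \tag{12}$$

hold at $\tau_a$. We work until their first failure or until $\tau_*$, and show that they cannot fail. Under (12), $\dot u_i=\dot U+O^*(\delta^{5/2})$. The time $\tau_c$ in (7) is the same for all units, so

$$u_i=U+O^*(\delta),\qquad u_i-u_k=z_i-z_k+O^*(\delta^{5/2}). \tag{13}$$

Consequently,

$$r=A-S\Lambda U+O^*(\delta),\qquad c_i=\tau^2N(S^*-S)+O^*(\delta). \tag{14}$$

**The mean output weight.** Whenever $|S^*-S|\ge\delta^{3/4}$, equation (14) gives $\dot w_i=\operatorname{sign}(S^*-S)+O^*(\delta^2)$ for all $i$. Before $\tau_1$ we have $S^*-\tau\ge\tau_1-\tau$. Hence $w_i=\tau+O^*(\delta)$ until $\tau_1-2\delta^{3/4}$, and the speed bound gives $w_i=\tau+O^*(\delta^{3/4})$ until $\tau_1$. After $\tau_1$, the derivative of $|S-S^*|$ is at most $O^*(\delta^2)$ whenever $|S-S^*|\ge\delta^{3/4}$. Therefore

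$$S=\min\{\tau,S^*\}+O^*(\delta^{3/4}). \tag{15}$$

The entries of $\Lambda U$ are positive. So (11), (14) and (15) give $r_j\ge\kappa q/n-O^*(\delta^{3/4})\ge\delta^{1/2}/(9n)$ for $j\in J$. After $\tau_1$ they also give $r_1\le-q/2$ and $\bar L=\Theta(q^2)$. Before $\tau_1$, formula (10) holds with error $O^*(\delta^{3/4})$, so $r_1\le-\Omega(1/\gamma)$. Thus the residual conditions in (12) cannot fail.

**The order of the drives.** From now on $\tau\ge\tau_1$. The residual equals the vector in (11) up to $O^*(\delta^{3/4})$, and $\|r\|_1=O(\kappa)$. By (8) and (13),

$$c_k-c_i=\langle r,u_k-u_i\rangle=\kappa\sqrt d\,\delta^2\big(Z_i-Z_k+O(\omega)\big).$$

The errors $O^*(\delta^{11/4})+O^*(\kappa\delta^{5/2})$ have been absorbed, using $\kappa\ge\delta^{1/4}/4$. Put $\theta=\delta^{5/2}$. Since $\Phi$ is increasing and $1$-Lipschitz, there is a constant $C$ such that

$$\pi_k\le\pi_i-C\omega\quad\Longrightarrow\quad c_k\ge c_i+3\theta. \tag{16}$$

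By (8) and (16), the units with $|c_k|\le\theta$ form a fraction $O(\omega)$ of all units. Any unit with $|c_k|\ge\theta$ has $\dot w_k=\operatorname{sign}c_k+O^*(\delta^{1/2})$. If $P$ denotes the fraction with $c_k>\theta$, then

$$\dot S=2P-1+O(K\omega).$$

The same two estimates give

$$c_i\ge-\theta\ \Rightarrow\ P\ge\pi_i-O(\omega),\qquad c_i\le\theta\ \Rightarrow\ P\le\pi_i+O(\omega). \tag{17}$$

**The motion of one unit.** We have $\dot f=\dot SU+S\dot U+O^*(\delta)$ and $\langle r,\dot u_i\rangle=O(1)$. Also $\langle\Lambda\dot U,U\rangle=n\tau+O(\gamma)$ and $S=1/\tau+O(\gamma/n)$. Hence

$$\begin{aligned}\dot c_i&=\langle r,\dot u_i\rangle-\langle\Lambda\dot f,u_i\rangle=-n\tau^2\dot S-n+O(K\gamma)\\&=-2n\tau^2\big(P-\pi(\tau)+O(K\omega)\big).\end{aligned}$$

Combining this with (17), for a large constant $C_1$ we obtain two implications.

- If $\pi(\tau)\le\pi_i-C_1K\omega$ and $c_i\ge-\theta$, then $\dot c_i\le-1$.
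- If $\pi(\tau)\ge\pi_i+C_1K\omega$ and $c_i\le\theta$, then $\dot c_i\ge1$.

Each condition on $\pi(\tau)$ defines a time interval. By (14) and (15), $c_i=O^*(\delta^{3/4})$ throughout. So after a delay of $O^*(\delta^{3/4})$, we have $c_i\le-\theta$ for the rest of the first interval. After a similar delay, $c_i\ge\theta$ for the rest of the second.

Since $\pi'(\tau)=\tau^{-3}\ge1/8$, the gap between the intervals has length $O(K\omega)$. Thus $\dot w_i=\operatorname{sign}(\pi(\tau)-\pi_i)+O^*(\delta^{1/2})$ outside a set of measure $O(K\omega)$, and $|\dot w_i|\le K$ on that set. This proves (9).

Finally, (6) and (9) give $w_i\ge2-2\tau_0-O(K^2\omega)\ge\frac1{2(1+\gamma)}>1/d$. So (12) holds until $\tau_*$. ∎

## E Analysis of Adam on nearly white inputs

We use the coarse path. Put $\tau_-=\sqrt{a_-}/2$, $\tau_+=4\sqrt{a_+}$ and $\theta=\delta^{1/2}$. By Lemma 2, all weights equal $\tau+O^*(\delta)$ on $[0,\tau_-]$.

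Let $\Delta=\tau-S$ and $b=C_2\rho\log d$. We will choose $C_2$ large and then $\epsilon_0$ small. The implied constants below depend on neither choice. Let $\tau_e$ be the first time in $[\tau_-,\tau_+]$ at which

$$\bar L=\delta^{1/2},\qquad\text{or}\qquad\Delta=\rho,\qquad\text{or}\qquad\max_i|w_i-\tau|=b, \tag{18}$$

with $\tau_e=\tau_+$ if there is none.

On $[\tau_-,\tau_e]$, all weights have size at most $\tau+O^*(\delta)$, and $w_i\ge\tau/2$. The hypothesis on $\Lambda$ and part 3 of Lemma 1 give

$$r_j=A_j-f_j+O(\rho),\qquad\dot r_j=-\dot f_j+O(\rho),\qquad u_{ij}-u_{kj}=O(b). \tag{19}$$

If $|r_j|\ge\theta$, then $\dot u_{ij}=\operatorname{sign}r_j+O^*(\delta)$.

Moreover, $u_{ij}\ge u_-:=\min\{\tau_-/2,\,a_-/(8\tau_+)\}$. Indeed, if $u_{ij}\le u_-$, then (19) gives $u_{kj}\le2u_-$ for all $k$. Hence $r_j\ge a_-/2$ and $\dot u_{ij}>0$.

Say that coordinate $j$ *overshoots* when $r_j<-\theta$. The following lemma shows that overshoots are brief and occur only near a prescribed time.

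**Lemma 5.** *Suppose $r_j(\tau')=-\theta$ and coordinate $j$ overshoots on $(\tau',\tau]\subset[\tau_-,\tau_e]$. Then*

$$\tau-\tau'=O(\rho),\qquad|r_j(\tau)|=O(\rho^2),\qquad\int_{\tau'}^\tau|\dot\Delta|=O(\rho)(\tau-\tau'),\qquad\big|\sqrt{A_j}-\tau\big|=O(\rho).$$

No coordinate overshoots at $\tau_-$, so the lemma covers every overshoot.

### E.1 Proof of Theorem 2

Choose $\lambda=C_3\rho$ with $C_3$ a large constant. By Lemma 5, a coordinate that overshoots at time $\tau$ has $|\sqrt{A_j}-\tau|\le\lambda$. By (19) and $f_j\le\tau^2+O^*(\delta)$, a coordinate with $\sqrt{A_j}\ge\tau+\lambda$ has $r_j\ge\rho$. Define

$$F(s)=\#\{j:\sqrt{A_j}\ge s\},\qquad\mathcal B=\{\tau:F(\tau-\lambda)>2F(\tau+\lambda)\}.$$

Along an increasing sequence in $\mathcal B$ with gaps at least $2\lambda$, the positive integer $F(\tau-\lambda)$ at least halves at each step. Such a sequence has at most $1+\log_2d$ terms. So $\mathcal B$ is covered by $O(\log d)$ intervals of length $4\lambda$.

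Call a time *bad* if it lies in $\mathcal B$ and some coordinate overshoots. At any other time, Lemma 5 bounds the negative parts of the residuals by

$$\sum_j(r_j)_-\le d\theta+O(\rho^2)F(\tau+\lambda)\le d\theta+O(\rho)\sum_j(r_j)_+ .$$

We have $u_-\le u_{ij}\le2\tau_+$ and $\|r\|_1\ge\sqrt{\bar L}\ge\delta^{1/4}$. Therefore $c_i\ge\Omega(\|r\|_1)-O(d\theta)\ge\theta$, and $\dot w_i=1+O^*(\delta)$ for all $i$ at every time that is not bad. Bad times have measure $O(\rho\log d)$. For $C_2$ large, it follows that

$$\max_i|w_i-\tau|=O(\rho\log d)\le b/2 .$$

To bound $\Delta$, consider the maximal open overshoot intervals in $(\tau_-,\tau_e)$ that meet $\mathcal B$. They form a countable family covering all bad times before $\tau_e$. Each has length $O(\rho)$, so their union has measure $O(\rho\log d)$.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Apply the integral bound of Lemma 5 to such subfamilies and pass to the limit. For $\epsilon_0$ small, this gives

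$$\Delta\le O(\rho)\cdot O(\rho\log d)+O^*(\delta)\le\rho/2 .$$

So neither of the last two conditions in (18) occurs.

Suppose that the first condition does not occur either. On $[2\sqrt{a_+},\tau_+]$ no coordinate overshoots, so all $\dot w_i>0$. Whenever $r_j\ge\theta$ there, we have $\dot r_j\le-S+O(\rho)\le-\tau/2$. Since $r_j\le2a_+$ and $\int_{2\sqrt{a_+}}^{\tau_+}\frac\tau2\,d\tau=3a_+$, all $|r_j(\tau_+)|$ are at most $\theta$. Then $\bar L(\tau_+)\le d\delta<\delta^{1/2}$, a contradiction.

Hence $\bar L(\tau_e)=\delta^{1/2}$, and we set $T_2=\lfloor\tau_e/h\rfloor$. On $[1/d,\tau_e]$ we have $w_i/w_k=1+O(b)$ and $u_{ij}/u_{kj}=1+O(b)$. Since $\Lambda$ is symmetric, $\|\Lambda-I\|_2\le\rho$, and (1) shows that both ratios are $1+O(b)$. Part 2 of Lemma 1 transfers these estimates to the iterates. At $T_1$ every $r_j$ equals $A_j-o(1)$, so the loss is $\Theta(d)$. ∎

### E.2 Proof of Lemma 5

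Let $\ell=\tau-\tau'$ and $e=\tau'-\frac1d\sum_iu_{ij}(\tau')$. For $s\in(\tau',\tau)$ we have $\dot u_{ij}=-1+O^*(\delta)$ and $S\ge s-\rho$. Since $\dot w_i\le1+O^*(\delta)$ and $u_{ij}\ge u_-$,

$$\dot w_iu_{ij}\le u_{ij}-u_-(1-\dot w_i)+O^*(\delta).$$

Averaging over $i$ and using (19),

$$-\dot r_j(s)=\frac1d\sum_i\dot w_iu_{ij}-S+O(\rho)\le O(\rho)-e-2(s-\tau')-u_-\dot\Delta(s).$$

Both $e$ and $\dot\Delta$ are at least $-O^*(\delta)$, so we may replace them by their absolute values. Integration gives

$$\big(|r_j(\tau)|-\theta\big)+|e|\,\ell+\ell^2+u_-\int_{\tau'}^\tau|\dot\Delta|\le O(\rho)\,\ell .$$

All terms on the left are nonnegative. This proves the first three claims and $e=O(\rho)$.

At time $\tau'$ we have $(\tau'-w_i)(\tau'-u_{ij})\ge-O^*(\delta)$. Averaging over $i$ gives $f_j\ge\tau'^2-\tau'(\Delta+e)-O^*(\delta)$. Also $f_j\le\tau'^2+O^*(\delta)$, so $f_j(\tau')=\tau'^2+O(\rho)$. Since $r_j(\tau')=-\theta$ and $\ell=O(\rho)$, equation (19) yields $A_j=\tau^2+O(\rho)$, which gives the last claim. ∎
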